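# Exact Relaxation of Plane Topology Optimization with Local Stress Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the relaxation of the minimum weight problem in plane isotropic linear elasticity, for one load case and a pointwise stress constraint of Tresca type. There is no perimeter penalty, no displacement bound, and no smallness assumption on the volume fraction.

Consider first the bound $|\lambda_1|+|\lambda_2|\le1$ on the principal stresses. Let the boundary traction be smooth, strictly below the plastic collapse load, and not one that a cable along the boundary can carry. Then the weak limits of smooth admissible elastic designs are exactly the densities $\rho$ and statically admissible stresses with $|\lambda_1|+|\lambda_2|\le\rho\le1$. Hence the infimal weight is the value of a convex program.

For the maximal shear criterion used by Burger and Stainko, and for Tresca's criterion, we characterize all weak limits on convex domains when the boundary tractions are left free. The same inequality holds outside an open region that remains solid and elastic. For prescribed loads as above we obtain two-sided bounds on the weight, which coincide if the load is tangential.

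**Keywords:** Topology Optimization, Local Stress Constraints, Relaxation, Michell Structures.

**AMS Subject Classification:** 74P05, 74P15, 74Q20, 49J45.

## 1 Introduction

The minimal compliance problem has an explicit relaxation, which identifies its optimal value and the limits of its minimizing sequences (cf. [4]). To our knowledge, nothing comparable has been available for the minimization of weight under a stress bound at every point. Burger and Stainko [9] approach this problem through a perimeter penalty and a reformulation in which the stress bound depends linearly on a density $\rho$. They mention the alternative of a direct relaxation to $\rho\in[0,1]$, and they point to the convergence problems of homogenized stress criteria. Both remarks lead to the question treated here: which densities and stresses are limits of actual elastic bodies that satisfy the constraint everywhere?

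Let $\Omega\subset\mathbb R^2$ be bounded, simply connected and smooth, and let $\mathbf t$ be a smooth equilibrated traction on $\partial\Omega$. A *design* is a smooth domain $\omega$ obtained by removing finitely many closed holes from $\Omega$. Its elastic stress $\sigma_\omega$, extended by zero, solves

$$
\begin{aligned}
\operatorname{div}\sigma=0,\quad \sigma&=\mathbf C:\mathbf e(\mathbf u)&&\text{in }\omega,\\
\sigma\mathbf n&=\mathbf t&&\text{on }\partial\Omega,\\
\sigma\mathbf n&=0&&\text{on }\partial\omega\cap\Omega,
\end{aligned}
$$

where $\mathbf C$ is constant, isotropic and positive definite. For a set $K$ of symmetric matrices we put

$$V(K,\mathbf t)=\inf\{|\omega| : \sigma_\omega\in K\text{ everywhere}\}.$$

For a symmetric matrix $S$ with eigenvalues $\lambda_1,\lambda_2$ we write

$$\|S\|=|\lambda_1|+|\lambda_2|=\max\{|\operatorname{tr}S|,\ |\lambda_1-\lambda_2|\}.$$

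We consider closed convex sets $K$ with

$$\mathcal N:=\{\|S\|\le1\}\subset K\subset\mathcal Z:=\{|\lambda_1-\lambda_2|\le1\}.\tag{1.1}$$

After scaling, $\mathcal Z$ is the criterion $|\lambda_1-\lambda_2|/\sqrt2\le\Phi^{\max}$ of [9]. The plane stress Tresca criterion $\max\{|\lambda_1|,|\lambda_2|,|\lambda_1-\lambda_2|\}\le1$ satisfies (1.1). The plane stress von Mises ellipse does not.

A bounded symmetric field with $\operatorname{div}\sigma=0$ and $\sigma\mathbf n=\mathbf t$ is called *statically admissible*. The relevant convex program is

$$\mathcal M(\mathbf t)=\inf\Big\{\int_\Omega\|\sigma\|\,d\mathbf x:\ \sigma\text{ statically admissible},\ \|\sigma\|\le1\Big\}.$$

For prescribed loads we make two assumptions.

**(A1)** Some statically admissible field satisfies $\operatorname{ess\,sup}\|\sigma\|<1$.

**(A2)** The load is not of the form $\partial_s(\lambda T)$, where $T$ is the unit tangent of $\partial\Omega$ and $\lambda$ is a scalar function.

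The second assumption excludes loads that a cable along $\partial\Omega$ can carry, such as uniform pressure on a disc. Our results are the following.

- Under (A1) and (A2), the exact relaxation of the constraint $\sigma_\omega\in\mathcal N$ is $\|\sigma\|\le\rho\le1$, with no compatibility condition left. In particular $V(\mathcal N,\mathbf t)=\mathcal M(\mathbf t)$ (Theorem 3.3).
- Under the same assumptions, $V(K,\mathbf t)=\mathcal M(\mathbf t)$ for every $K$ in (1.1) if the load is tangential. For other loads we obtain two-sided bounds (Corollary 3.4).
- For every $K$ in (1.1) we describe all weak limits on a convex domain when no tractions are prescribed (Theorem 3.5). This gives the exact homogenized stress criterion, which may be discontinuous at $\rho=1$ (Corollary 3.6).

The integrand of $\mathcal M$ is Michell's [15], and Michell problems with a pointwise bound were studied by Strang and Kohn [19]. Michell's problem has been derived from compliance minimization as the volume tends to zero [18, 7, 5]. Arroyo-Rabasa [6] recently treated that limit for general convex integral costs of statically admissible stresses. These results do not control the maximum of the elastic stress.

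For local constraints, Duysinx and Bendsøe [11] derived a criterion from rank-two laminates, Lipton [14] introduced stress constrained G-closures, and Alali and Lipton [2] proved optimal lower bounds on local stresses in composites. Laminate formulas do not see the junctions between layers of different scales, where a pointwise constraint must also hold. Equal-strength holes [10, 13] avoid such junctions, but they require principal stresses of equal sign.

Our proof uses several known ideas. The maximum principle for the trace is classical in hole design (cf. [8]), and the lamination of Hessians is standard (cf. [17]). The equal-strength shapes of Section 6 are the fingers of Taylor and Saffman [20]. Section 4.2 is inspired by inner functions of small Bloch norm [3], and Section 5 by the use of mechanisms in [16].

Section 2 rewrites the constraints in terms of Airy functions. Section 3 deduces the results from one realization statement, which is proved in Sections 4–6. There we concentrate the incompatibility of a given stress on one curve, make the stress definite along that curve, and replace the curve by a thin mechanism.

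## 2 Reformulation of Constraints

### 2.1 Airy Functions and Compatibility

We identify $\mathbb R^2$ with $\mathbb C$. A divergence-free symmetric field in $\Omega$ has the form $\sigma=\operatorname{cof}D^2\varphi$, and it has the same eigenvalues as $D^2\varphi$. Along a curve with unit tangent $T$ and normal $N=iT$,

$$\sigma N=i\,\partial_s\nabla\varphi.\tag{2.1}$$

Thus tractions prescribe the Cauchy data $(\varphi,\nabla\varphi)$ up to an affine function, and $\varphi$ is affine on each hole. Assumption (A2) says that $\varphi|_{\partial\Omega}$ is not the restriction of an affine function.

With the planar elastic constants $E,\nu$, Hooke's law reads $E\,\mathbf e(\mathbf u)=\Delta\varphi\,I-(1+\nu)D^2\varphi$. Hence $\sigma$ is elastic if and only if $\Delta\varphi=\operatorname{Re}f'$ for a single-valued holomorphic $f$, and then $E\mathbf u=f-(1+\nu)\nabla\varphi$.

The term $\nabla\varphi$ will be continuous across all interfaces. We therefore call $f$ the *displacement* and $R=\operatorname{Im}f'$ the *rotation*. For a constant unit vector $e$ and an elastic domain $D$,

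$$\partial_e(e\cdot f)=\Delta\varphi,\qquad \partial_TR=-\partial_N\Delta\varphi,\qquad \int_{\partial D}\sigma\mathbf n\cdot f\,ds=\int_D(\Delta\varphi)^2d\mathbf x.\tag{2.2}$$

We also put

$$\mathcal B_\varphi(v)=\int_{\partial\Omega}(\Delta\varphi\,\partial_{\mathbf n}v-v\,\partial_{\mathbf n}\Delta\varphi)\,ds.$$

Suppose $\varphi$ is biharmonic near $\partial\Omega$. Integration by parts along $\partial\Omega$ shows that $f$ is single-valued there if and only if $\mathcal B_\varphi$ vanishes on affine functions. In that case $\int_{\partial\Omega}\mathbf t\cdot f\,ds=\mathcal B_\varphi(\varphi)$.

We use the Schauder and $L^q$ estimates for the Dirichlet problem of $\Delta^2$ on smooth domains [1, 12]. For zero Cauchy data these include $\|\psi\|_{W^{3,q}}\le C\|\Delta^2\psi\|_{W^{-1,q}}$, $1<q<\infty$.

We also use their rescaled local form. Let $D_r=D\cap B(x,r)$, suppose that the boundary in this ball is uniformly smooth after dilation by $1/r$, and let $\psi$ have zero Cauchy data on it. Then

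$$|D^2\psi(x)|+r|D^3\psi(x)|\le C\big(r^{-1}\|D^2\psi\|_{L^2(D_r)}+r^2\|\Delta^2\psi\|_{L^\infty(D_r)}\big).\tag{2.3}$$

### 2.2 A Hidden Stress Constraint

**Lemma 2.1.** *Let $w\ge0$ be continuous on an open set $O$. Suppose that on $\{w>0\}$ it equals $|\operatorname{tr}\sigma|-1$ for an elastic field $\sigma$. Then $w$ is subharmonic, and for $c>0$ no component of $\{w<c\}$ is relatively compact in $O$.*

*Proof.* The function $w$ is harmonic where it is positive, so it is subharmonic. If such a component exists, we may lower $c$ to a positive regular value. The outer boundary of the resulting component is a smooth closed curve on which $\partial_{\mathbf n}w>0$. By (2.2), the rotation is not single-valued along this curve, a contradiction. ∎

On a traction-free boundary one principal stress vanishes, so $|\operatorname{tr}\sigma|=|\lambda_1-\lambda_2|$ there. For an elastic body $\omega$ with stress in $\mathcal Z$, the lemma therefore applies to $w=(|\operatorname{tr}\sigma|-1)^+$, extended by zero to the holes. Moreover,

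$$\|\sigma\|\le(1+w)\chi_\omega.\tag{2.4}$$

## 3 The Relaxed Problem

The core of the paper is the following statement.

**Proposition 3.1.** *Assume that:*

- *$\varphi\in C^\infty(\overline\Omega)$, and its load satisfies (A2);*
- *$B\subset\Omega$ is a nonempty finite union of disjoint closed discs, near each of which $\varphi$ is affine;*
- *$H\subset\Omega\setminus B$ is compact with connected complement, and $\varphi$ is biharmonic near $H$;*
- *$P$ is continuous and $\|D^2\varphi\|<P$ on $\overline\Omega$.*

*Then for every $\epsilon>0$ there is a design $\omega\supset H$ whose elastic Airy function $\varphi_\omega$, under the load of $\varphi$, satisfies*

$$\|D^2\varphi_\omega\|\le P,\qquad|\varphi_\omega-\varphi|<\epsilon,\qquad|\omega\,\triangle\,(\Omega\setminus B)|<\epsilon,$$

*and $|D^2\varphi_\omega-D^2\varphi|<\epsilon$ on $H$.*

The discs are supplied by lamination.

**Lemma 3.2.** *Let $O$ be bounded and open. Let $\varphi$ be smooth near $\overline O$ and $\rho$ continuous, with $\|D^2\varphi\|<\rho<1$ on $\overline O$. Then there are $\psi_k\in C_c^\infty(O)$, tending uniformly to zero, with $\|D^2(\varphi+\psi_k)\|<1$. There are also finite unions $B_k\subset O$ of disjoint closed discs, near each of which $\varphi+\psi_k$ is affine, such that $\chi_{O\setminus B_k}\overset{*}{\rightharpoonup}\rho$.*

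*Proof.* After a $C^2$-small change, $\varphi$ is quadratic on small disjoint squares that almost fill $O$. Let $S=\operatorname{diag}(a,b)$ be its Hessian on one square, in principal axes. Choose $\kappa<1$ with $\|S\|<\kappa\rho$.

First write $S$ as a convex combination of $\operatorname{diag}(\pm(\kappa-|b|),b)$ and $\operatorname{diag}(0,b)$, where the sign is that of $a$. Then write $\operatorname{diag}(0,b)$ as a convex combination of $\operatorname{diag}(0,\pm\kappa)$ and $0$. Both splittings have rank one and stay in $\{\|\cdot\|\le\kappa\}$. The total weight of $0$ is $1-\|S\|/\kappa>1-\rho$.

Realize each splitting by a fast one-dimensional oscillation, cut off near the boundary, whose second derivative is two-valued outside a small set. The resulting function is locally affine on an open set of relative area greater than $1-\rho$. Choose discs in that set with relative area close to $1-\rho$. ∎

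### 3.1 Prescribed Loads

**Theorem 3.3.** *Assume (A1) and (A2). A pair $(\rho,\sigma)$ is the weak-\* limit of a sequence $(\chi_{\omega_k},\sigma_{\omega_k})$ with $\sigma_{\omega_k}\in\mathcal N$ if and only if $\sigma$ is statically admissible and*

$$\|\sigma\|\le\rho\le1\quad\text{a.e. in }\Omega.$$

*In particular, $V(\mathcal N,\mathbf t)=\mathcal M(\mathbf t)$.*

*Proof.* Necessity follows from $\|\sigma_\omega\|\le\chi_\omega$ and convexity.

For sufficiency, take a convex combination with $(1,\sigma^0)$, where $\sigma^0$ is given by (A1). We may thus assume $\|\sigma\|\le\rho-c$ for a small $c>0$. Averaging $\sigma\mathbf n$ over thin boundary layers shows that $\mathbf t\in\{S\mathbf n:\|S\|\le1-c\}$ on $\partial\Omega$.

By a partition of unity, there is a smooth boundary field $S$ with $S\mathbf n=\mathbf t$ and $\|S\|<1-c/2$. Hence there is a smooth $\varphi_0$ with the Cauchy data of the Airy function $\varphi$ and with $\|D^2\varphi_0\|<1-c/2$ near $\partial\Omega$.

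Let $d$ be the distance to $\partial\Omega$. Choose a logarithmic cutoff $\zeta(d)$ that vanishes near $\partial\Omega$, equals one outside a thin layer, and satisfies $|d\zeta'|+|d^2\zeta''|\le\epsilon$. Since $\varphi-\varphi_0=O(d^2)$ and $\nabla(\varphi-\varphi_0)=O(d)$,

$$D^2\big(\varphi_0+\zeta(\varphi-\varphi_0)\big)=(1-\zeta)D^2\varphi_0+\zeta D^2\varphi+O(\epsilon).$$

Mollify $\zeta(\varphi-\varphi_0)$ and the density $1-\zeta+\zeta\rho$, and lower the density slightly. This gives smooth approximations with the exact load and with $\|D^2\varphi\|<\rho<1$. Now apply Lemma 3.2, and then Proposition 3.1 with $P=1$ and $H=\emptyset$. ∎

**Corollary 3.4.** *Assume (1.1), (A1) and (A2), and let $\kappa=1+2\max|\mathbf t\cdot\mathbf n|$. Then*

$$\mathcal M(\mathbf t/\kappa)\le V(K,\mathbf t)\le\mathcal M(\mathbf t).$$

*Proof.* The upper bound follows from $\mathcal N\subset K$. If $\sigma_\omega\in\mathcal Z$, then $|\operatorname{tr}\sigma_\omega|\le\kappa$ on $\partial\omega$, and hence in $\omega$ by the maximum principle. Thus $\|\sigma_\omega/\kappa\|\le\chi_\omega$, which gives the lower bound. ∎

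### 3.2 The Homogenized Stress Criterion

In this subsection $\Omega$ is bounded and convex, and nothing is prescribed on $\partial\Omega$. A *state* is a pair $(\chi_{\omega\cap\Omega},\sigma)$, where $\omega$ is a smooth open set. The field $\sigma$ is elastic in $\omega\cap\Omega$, smooth and traction-free up to $\partial\omega\cap\Omega$, and zero elsewhere.

**Theorem 3.5.** *Let $K$ satisfy (1.1). A pair $(\rho,\sigma)\in L^\infty$ is a weak-\* limit of states with stress in $K$ if and only if $\operatorname{div}\sigma=0$, $\sigma\in K$, $\rho\le1$, and there is an open set $U\subset\Omega$ with the following properties.*

*(i) In $U$, the field $\sigma$ is elastic, $\rho=1$, and $|\operatorname{tr}\sigma|>1$.*

*(ii) The function $w$, equal to $|\operatorname{tr}\sigma|-1$ in $U$ and to zero elsewhere, is continuous in $\Omega$.*

*(iii) $\|\sigma\|\le\rho$ a.e. in $\Omega\setminus U$.*

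*Proof.* Let $(\chi_k,\sigma_k)\overset{*}{\rightharpoonup}(\rho,\sigma)$. The first three conditions pass to the limit by linearity and convexity.

The functions $w_k=(|\operatorname{tr}\sigma_k|-1)^+$ are bounded and subharmonic, hence bounded in $H^1_{\rm loc}$ by Caccioppoli's inequality. By Lemma 2.1 they attain their maximum and their minimum over any disc on its boundary. Estimating oscillations on circles gives Lebesgue's inequality

$$(\operatorname{osc}_{B_r}w_k)^2\log(r_0/r)\le C\int_{B_{r_0}}|\nabla w_k|^2\,d\mathbf x.$$

So a subsequence converges locally uniformly to some $w$. Put $U=\{w>0\}$. Compact subsets of $U$ are eventually solid, and the elastic fields converge smoothly on them. This gives (i) and (ii). Property (iii) follows from (2.4).

Conversely, let $0\in\Omega$, $\kappa<1$ and $\eta>0$. Replace the pair by a fine mollification of $(\rho(\kappa x),(1-\eta)\sigma(\kappa x))$. The new stress is smooth near $\overline\Omega$ and takes values in the interior of $K$. It is elastic near

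$$H=\{x\in\overline\Omega:w(\kappa x)\ge\eta\}.$$

By Lemma 2.1, $H$ has connected complement. The original pair satisfies $\|\sigma\|\le(1+w)\rho$, so the new pair satisfies $\|\sigma\|\le(1-\eta^2/2)\rho$ on the closure of $\Omega\setminus H$. After changing $\rho$ by $O(\eta^2)$, we apply Lemma 3.2 in $\Omega\setminus H$.

Extend the Airy function smoothly to a large disc, so that it satisfies (A2) there and vanishes near one further small disc. Apply Proposition 3.1 in the large disc, with $P$ equal to $\|D^2\varphi\|$ plus a small constant. The resulting stress lies in $\mathcal N$ on $\Omega\setminus H$ and in $K$ on $H$. Restrict to $\Omega$, and let $\kappa\to1$ and $\eta\to0$. ∎

**Corollary 3.6.** *A constant pair $(\rho,S)$ is such a limit if and only if either $\|S\|\le\rho\le1$, or $\rho=1$ and $S\in K$.*

For example, solid Tresca material carries the stress $pI$ for $|p|\le1$. At any density $\rho<1$, the exact bound is $|p|\le\rho/2$.

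## 4 Cutting the Design Domain

We begin the proof of Proposition 3.1. Choose $\eta>0$ and a smooth function $Q<P$ with $\|D^2\varphi\|<(1-\eta)Q$. Put

$$\mathcal K(x)=\{S:|\operatorname{tr}S|\le(1-\eta/4)Q(x),\ |\lambda_1-\lambda_2|\le(1-\eta)Q(x)\}.$$

We fix a sufficiently small $\delta>0$. Constants in $O(\delta)$ depend only on $\eta$ and $Q$, and the final design will satisfy $\|\sigma\|\le Q+O(\delta)\le P$.

A quantity is called *small* if it can be made arbitrarily small while all earlier choices are kept fixed. Each step below changes the Airy function uniformly, the stress on $H$, and the material set in measure by small amounts only.

### 4.1 Concentration of the Incompatibility

**Lemma 4.1.** *There are a smooth simple closed curve $\Sigma\subset\Omega\setminus H$, a smooth simply connected domain $D_1$ inside $\Sigma$, and a smooth annular domain $D_0$ between $\Sigma$ and $\partial\Omega$. They approximate $\Omega\setminus B$ and carry elastic fields, with displacements $f_1$ and $f_0$, that have the following properties.*

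*(a) Together the fields are statically admissible. They interact through a smooth traction $\sigma N=\tau T+pN$, compactly supported in the relative interior $\Sigma'$ of the common boundary. Moreover, $\Sigma'\ne\Sigma$.*

*(b) The stress is within $O(\delta)$ of $\mathcal K$, and $\sigma_{TT}-\sigma_{NN}=O(\delta)$ on $\partial D_1$ and on $\partial D_0\setminus\partial\Omega$.*

*(c) $\Sigma$ is piecewise straight, except for finitely many closed arcs in $\Sigma'$ on which $\sigma=(1-\eta/4)\frac Q2I+O(\delta)$.*

*(d) $\int_\Sigma\sigma N\cdot(f_1-f_0)\,ds=0$.*

*Proof.* **Step 1: four parameters.** For functions $\psi$ with the Cauchy data of $\varphi$, put

$$\Xi(\psi)=\Big(\mathcal B_\psi(1),\ \mathcal B_\psi(x_1),\ \mathcal B_\psi(x_2),\ \mathcal B_\psi(\varphi)-\int_\Omega(\Delta\psi)^2d\mathbf x\Big).$$

Let $\mathbf v=(1,x_1,x_2,\varphi)$, evaluated at the nearest boundary point. By (A2), its Gram matrix $\mathbf G$ in $L^2(\partial\Omega)$ is positive definite. Let $\zeta$ have compact support, with $\zeta(y)=y^3$ near zero. For $\mathbf c\in\mathbb R^4$ and $d$ the distance to $\partial\Omega$, set

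$$\varphi_{\mathbf c}=\varphi+\epsilon^3(\mathbf c\cdot\mathbf v)\,\zeta(d/\epsilon).$$

As $\epsilon\to0$, we have $\varphi_{\mathbf c}\to\varphi$ in $C^2$ and $\Xi(\varphi_{\mathbf c})\to\Xi(\varphi)+6\mathbf{Gc}$, locally uniformly in $\mathbf c$. We can therefore fix $c_0$, and then $\epsilon$, so that $\mathbf c\cdot\Xi(\varphi_{\mathbf c})>1$ for $|\mathbf c|=c_0$.

Steps 2–4 are carried out for all $|\mathbf c|\le c_0$ at once, with the same geometry. They depend continuously on $\mathbf c$ and change $\Xi$ by a small amount.

**Step 2: sources on segments.** Call a direction $T$ *diagonal* at a point if the stress of $\varphi$ satisfies $|\sigma_{TT}-\sigma_{NN}|<\delta$ there. This is an open condition, and every point has two perpendicular diagonal directions.

Take a grid of size $h$. In each closed square contained in $\Omega\setminus B$, move the mass of $\Delta^2\varphi_{\mathbf c}$ to a central diagonal segment of length $h/2$, using a fixed smooth bump profile. Discard the mass in the remaining squares. No segments are needed near $H\cup B$.

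The densities on the segments are $O(h)$. By the trace and Poincaré inequalities, the error of one square on a test function $v$ is at most $Ch\int|\nabla v|$ over that square. The discarded squares have small total area. So the sources converge in $W^{-1,q}$ for all $q<\infty$.

The solutions of the Dirichlet problem in $\Omega\setminus B$ with these sources and the old Cauchy data therefore converge in $W^{3,q}$, hence in $C^2$. By Green's formula, $\Xi$ converges as well.

In a connected open set, any two points are joined by a simple polygon with diagonal edges, since the set of reachable points is open and closed. Removing finitely many disjoint arcs, with discs attached, does not disconnect $\Omega\setminus H$. We can therefore join the segments and one diameter of each disc successively.

This yields a simple closed polygon $\Sigma\subset\Omega\setminus H$ with diagonal edges. Each segment and each diameter lies in the interior of an edge, and $\Sigma$ meets $B$ only in the diameters.

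**Step 3: the vertices.** Place a vertex at the origin, with non-collinear edge directions $e_1,e_2$. Consider potentials $\psi$ with kernel $|x|^2\log|x|$, generated by smooth single layers of total mass zero and by smooth double layers. The layers are compactly supported on the two open rays. Then $D^2\psi$ is bounded and is $O(1/|x|)$ at infinity.

A unit mass at $re_j$ contributes $(2\log r+1)I+2e_j\otimes e_j$ to $D^2\psi(0)$. A double layer on the first ray contributes a multiple of $e_1\otimes e_1^\perp+e_1^\perp\otimes e_1$. This matrix, $I$, and $e_1\otimes e_1-e_2\otimes e_2$ span all symmetric matrices. So we can choose $\psi$ such that its stress at the origin is

$$Z=(1-\eta/4)\tfrac{Q(0)}2I-\sigma(0),$$

where $\sigma$ is the stress of $\varphi$.

Now add $J^{-1}\sum_{j=1}^Jr_j^2\psi(x/r_j)$, with $1\gg r_1\gg\dots\gg r_J$. At any point, all terms but one have stress close to $0$ or to $Z/J$. For large $J$, the added stress is thus within $\delta$ of the segment $[0,Z]$, and within $\delta$ of $Z$ near the origin. Away from the origin it is small in $C^\infty$, so a small biharmonic correction restores the Cauchy data.

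Convex combinations with a multiple of $I$ preserve diagonal directions. Hence (b) holds along the edges. The function is biharmonic near each vertex, and we round $\Sigma$ there. This gives (c).

**Step 4: the circles.** The inside and the outside of $\Sigma$, with $B$ removed, have corners where $\Sigma$ crosses $\partial B$. The number of these points was fixed at the outset. The Hessian near $\partial B$ is bounded by a number $\delta'$ that Steps 2 and 3 make small.

At each such point, subtract the affine function of the disc, multiply by a cutoff vanishing in a ball of radius $r/2$, and add the affine function back. Round both corners within the ball of radius $r/4$. This defines $D_0$ and $D_1$.

For small $r$, the residual is at most $C\delta'r^{-2}$ and is supported in balls of radius $r$. Remove it by Dirichlet problems in $D_0$ and $D_1$. The corrections satisfy $\|D^2\psi\|_{L^2}\le C\delta'r$, so $|D^2\psi|\le C\delta'$ by (2.3). As $r\to0$ they tend to zero smoothly away from the balls.

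Brouwer's theorem now gives $\mathbf c$ with $\Xi=0$. The first three equations make $f_0$ single-valued. The fourth, together with the last identity of (2.2) in $D_0$ and $D_1$, is (d). ∎

### 4.2 Definite Stresses along the Cut

From now on, $D_0$ and $D_1$ always carry the elastic solutions for the tractions applied to them. We write tractions as $\sigma N=m(\theta T+N)$, with $m=0$ on free boundaries. For a constant $\theta_0=\theta_0(\eta)<1$, call a body *prepared* if

$$\|\sigma\|\le Q+O(\delta)\ \text{ in the body},\qquad|\theta|\le\theta_0,\quad\sigma_{TT}=m+O(\delta)\ \text{ on its boundary},\tag{4.1}$$

where $\partial\Omega$ is exempt from the boundary conditions. Note that (4.1) implies $2|m|\le Q+O(\delta)$.

**Lemma 4.2.** *The traction on $\Sigma$ can be replaced by a uniformly bounded, weakly close, smooth traction with zero resultant such that both bodies are prepared. Its support consists of finitely many disjoint closed arcs, and $m\ne0$ in their interiors. The complementary arcs, called gaps, lie inside straight parts of $\Sigma$. The function $\theta$ is smooth and vanishes near the gaps.*

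*Proof.* Put $\xi_0=2p/Q$. By Lemma 4.1(b), $|\xi_0|<1$ and $2|\tau|\le(1-\eta)Q+O(\delta)$. Call a point *firm* if $|\xi_0|>1-\eta/2$. The curved parts are firm.

Choose a cutoff $0\le\chi\le1$, compactly supported in the straight part of $\Sigma'$. We require that $\{\chi>0\}$ be a finite union of intervals containing all non-firm points of the support of the traction. We treat each edge separately, placing it on the axis $y=0$. The Poisson extension is denoted by $\mathcal P$.

**Step 1: the normal traction.** Define

$$\xi_{k+1}=\xi_k+\delta\chi(1-\xi_k^2)\sin(\lambda_kx),\qquad p_k=Q\xi_k/2.$$

Then $|\xi_k|<1$. If $\lambda_k$ increases fast enough, $p_k-p$ is weakly small for all $k$. Up to summable errors, $\int\xi_k^2$ then increases at each step by $\frac{\delta^2}2\int\chi^2(1-\xi_k^2)^2$. Since $\int\xi_k^2$ is bounded, the compact set

$$E=\{x\in\operatorname{supp}\chi:|\xi_k|\le1-\eta/2\}$$

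has small measure for large $k$.

For the $j$-th increment $v_j$ of $p_k$, the quantity $y|\nabla\mathcal P[v_j]|$ is always $O(\delta)$. It is at most $2^{-j}\delta$ outside an interval of heights, and we can make these intervals disjoint by the choice of $\lambda_j$. Hence $u=\mathcal P[p_k-p]$ satisfies

$$y|\nabla u|=O(\delta).\tag{4.2}$$

**Step 2: unloading $E$.** Cover $E$ by a finite union $E'$ of open intervals of small measure. The function $Z(z)=\int_{E'}(t-z)^{-1}dt$ maps the upper half-plane into the strip $0<\operatorname{Im}Z<\pi$. Its imaginary part has boundary values $\pi\chi_{E'}$.

Compose $Z$ with the conformal map of the strip onto $(0,1)\times(-\delta,\delta)$ that takes the upper edge onto the left side and takes $0$ to $1$. Mollify slightly in $x$, and call the result $G$. Its boundary real part $g$ has these properties:

- $g$ is smooth and $0\le g\le1$;
- its zero set is a finite union of closed intervals containing $E$ in its interior;
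- $g=1$ outside a small neighborhood of $E'$, and $\|1-g\|_{L^2}$ is small.

Put $\gamma=\mathcal P[g]=\operatorname{Re}G$. The holomorphic function $(G-G(z))^2$ vanishes at $z$, so the real and imaginary parts of $G$ have the same variance. Thus

$$\mathcal P\big[|g-\gamma(z)|^2\big](z)\le\delta^2.\tag{4.3}$$

The gradient of the Poisson kernel is at most $C/y$ times the kernel. By (4.3), for bounded $v$,

$$|\mathcal P[gv]-\gamma\mathcal P[v]|+y\,|\nabla\mathcal P[gv]-\gamma\nabla\mathcal P[v]|\le C\delta\|v\|_\infty.\tag{4.4}$$

We replace $(\tau,p)$ by $g\,(\tau,p_k)$.

**Step 3: the stress.** Let $\mathsf N=\mathcal P[g(p_k-p)+(g-1)p]$ and $\mathsf T=\mathcal P[(g-1)\tau]$. The change of traction produces the half-plane field

$$\sigma_{yy}=\mathsf N-y\mathsf N_y-y\mathsf T_x,\qquad\sigma_{xy}=\mathsf T+y\mathsf T_y-y\mathsf N_x,\qquad\sigma_{xx}=\mathsf N+y\mathsf N_y+y\mathsf T_x+2\widetilde{\mathsf T},$$

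where $\widetilde{\mathsf T}$ is the decaying harmonic conjugate of $\mathsf T$ with the appropriate sign.

Since $\tau$ is Lipschitz, $\widetilde{\mathsf T}=\pm\tau(x)\operatorname{Im}G+O(\|1-g\|_{L^2})=O(\delta)$. Let $y\le y_0$, where $y_0$ depends only on the moduli of continuity of the old fields. By (4.2) and (4.4), all terms with a factor $y$ are $O(\delta)$, and the old stress plus the change equals

$$\gamma\begin{pmatrix}p(x)+u&\tau(x)\\ \tau(x)&p(x)+u\end{pmatrix}+O(\delta).$$

Here $2|p(x)+u|\le Q+O(\delta)$, because $2|p_k|<Q$. The same computation applies on the other side of the edge.

Away from the support of the data, the half-plane fields are small in $C^\infty$, since the data are bounded and weakly small. We cut the fields off, cancel the small resultant by a smooth traction on a curved part, and correct the remaining errors in the fixed domains $D_0,D_1$. All these corrections are small.

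Where the new traction is nonzero we have $2|p_k|>(1-\eta/2)Q$. Hence $\theta=\tau/p_k$ is smooth up to the ends of the arcs, and $|\theta|\le\theta_0<1$. Each component of $\{g>0\}$ is either loaded throughout or unloaded, which gives the stated form of the support.

Finally, $m=gp_k$ vanishes to infinite order at the ends of the arcs. Cutting off $\theta$ near these ends changes the traction by a $C^\infty$-small amount, and we restore the resultant as before. ∎

### 4.3 Opening the Cut

Let $N$ be the inner normal of $\Sigma$, and let $\Sigma_y$ be the parallel curve at depth $y$. For small $L$, shrink $D_1$ by moving its boundary inward by $L$.

From the point of $\Sigma$ with arclength $s$, draw the segment to $\Sigma_L$ in the unit direction $e\parallel\theta T+N$. Let it carry the axial force $F(s)\,ds$, where $F=m\sqrt{1+\theta^2}$. We call such a smooth family of disjoint segments a *bundle*. On a transversal curve, the stress of a bundle in the frame $(T,N)$ is

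$$m\begin{pmatrix}\theta^2&\theta\\ \theta&1\end{pmatrix}.$$

The segments will become bars with stress $\pm Q$, where $Q$ is evaluated on $\Sigma$. We therefore define the *mismatch* of a segment of length $\Lambda$ by

$$\mu=e\cdot\big(f(\text{end})-f(\text{start})\big)-\operatorname{sign}(F)\,Q\Lambda.$$

We claim that we can arrange

$$\int F\mu\,ds=0.\tag{4.5}$$

The new tractions are close to those of Lemma 4.1 in $H^{-1/2}$, and $L$ is small. So the integral is small by Lemma 4.1(d).

Multiply all bundle forces by $1+t$. Then $(1+t)^{-1}\int F\mu\,ds$ is affine in $t$. By (2.2), its slope is close to $-\int(\operatorname{tr}\sigma')^2$, where $\sigma'$ is the field produced in the two bodies by the interface traction of Lemma 4.1 alone.

This number is nonzero. Otherwise the Airy function of $\sigma'$ would be harmonic in $D_0$ with affine Cauchy data on $\partial\Omega$. The interface traction would then vanish, contrary to (c). A small $t$ therefore gives (4.5), and the bodies remain prepared.

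## 5 Restoring Compatibility

The mismatch is of order one, while the segments are short. We absorb it by thin ribbons that slide a long way under very slightly kinked segments.

**Lemma 5.1.** *One can insert finitely many smooth, simply connected, prepared elastic bodies into the layer and perturb the bundles slightly, preserving equilibrium, so that every segment between consecutive bodies satisfies $|\mu|\le\delta\Lambda$.*

*Proof.* We use $2J$ ribbons of thickness $2b$ along the curves $\Gamma_j=\Sigma_{jL/(2J+1)}$. All of them are cut open in one fixed gap, where their ends are rounded. Segments keep their label $s$. Primes denote arclength derivatives on $\Gamma_j$, and $\kappa$ is its curvature.

**Step 1: the sliding motion.** On $\Gamma_j$ let

$$v_j=\exp\Big(-\int\kappa\theta\Big),\qquad V=v_j(T-\theta N),$$

where the integral starts in the fixed gap. Then $V\cdot e=0$ and $T\cdot V'=0$, so $V'=iR_VT$ for a real function $R_V$. Near each gap, $V$ is constant and $R_V=0$.

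**Step 2: one ribbon.** Let $a$, $k_0$, $k_1$ be smooth functions and put $k=k_0+bk_1$. We assume that $k_0$ and $k_1$ vanish near the gaps. We also assume that $a$ vanishes on the fixed gap and that $\partial_sa$ is a smooth multiple of $F$.

Write the incoming and outgoing forces as $FE^-ds$ and $FE^+ds$. Suppose that $E^-$ is smooth in $(s,b)$ and equals $e$ at $b=0$. Define $E^+$ by

$$F(E^+-E^-)=\partial_s(-2baT+b^2k'N).\tag{5.1}$$

Near the gaps $T$ is constant and $k=0$. So the right side is divisible by $F$, and $E^+$ has the same properties as $E^-$.

Let $\varphi^\pm$ be the Airy functions of the two bundles. By (2.1), their difference has value $b^2k$ and normal derivative $2ba$ on $\Gamma_j$. In normal coordinates, the ribbon $|y|<b$ takes the Cauchy data of $\varphi^\pm$ on $y=\pm b$.

Let $\Pi=\sum_{i=0}^3\Pi_iy^i/i!$ be the cubic Hermite interpolant of these data. The interpolation formulas give

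$$\Pi_0=\varphi^-+O(b),\qquad\Pi_1=\varphi^-_y+O(b),\qquad\Pi_2=\varphi^-_{yy}+a+O(b),$$

$$\Pi_3=-\frac{3k}{2b}+\pi_3+O(b).$$

Here $\pi_3$ is independent of $b$ and $k_1$, and the estimates also hold for tangential derivatives.

We have $\Delta^2\Pi=-2\kappa\Pi_3+O(1)$. Hence $\Pi+\kappa\Pi_3(y^2-b^2)^2/12$ has the correct Cauchy data and a bounded residual. By Poincaré's inequality, its Dirichlet correction satisfies $\|D^2\psi\|_{L^2}=O(b^{5/2})$. By (2.3), $|D^2\psi|+|D^3\psi|\to0$. As $b\to0$, the stress in the ribbon is therefore

$$\begin{pmatrix}\theta^2m+a&\theta m\\ \theta m&m\end{pmatrix}+O(\max|k_0|)+o(1).\tag{5.2}$$

On $\Gamma_j$, the trace $\Delta\varphi$ converges to a function independent of $k_1$. By (2.2),

$$R'=\frac{3k_0}{2b}+\frac32k_1+r+o(1),$$

with $r$ independent of $k_1$. Choose $k_0=\frac23qR_V'$ for a constant $q$. Since the tangential derivative of $f$ is $(\Delta\varphi+iR)T$, we obtain

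$$f=\frac qbV+f_*+W+o(1)\quad\text{on }\Gamma_j.\tag{5.3}$$

Here $f_*$ is fixed. By the choice of $k_1$ and of a rigid motion, $W$ can be any field with $W'=iR_WT$ and $R_W'=0$ near the gaps.

**Step 3: axial displacements.** Since $V\cdot e=0$, formula (5.3) shows that the displacement along the incoming segments converges uniformly to a fixed continuous function plus $e\cdot W$.

The function $e\cdot W$ can be any smooth function $\psi$ that is affine near each gap. Indeed, put $W=\psi e+v(T-\theta N)$ and solve the linear differential equation $T\cdot W'=0$ for $v$. Near a gap, this $W$ is a rigid motion. Thus the incoming axial displacement can approximate any continuous function on $\operatorname{supp}F$.

By (5.1) and $T\cdot V'=0$, the outgoing axial displacement exceeds the incoming one by

$$\frac qb(E^+-E^-)\cdot V+o(1)=-\frac{2q}F\,\partial_s(av_j)+o(1).\tag{5.4}$$

Passing from $\Gamma_j$ to the faces of the ribbon changes axial displacements only by $O(b)$, by (2.2).

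**Step 4: choice of the parameters.** Choose $A_0(s)$, vanishing near the gaps, with $A_0/v_j=(1-\theta^2)m+O(\delta)$ on all the curves. This is possible because $L$ is small. Let $A_1$ be the primitive of $-F\mu/4$ that starts in the fixed gap. By (4.5), it vanishes on that gap. On $\Gamma_j$ take

$$q=(-1)^jq_0,\qquad a=\frac1{v_j}\Big(A_0+(-1)^j\frac{A_1}{q_0J}\Big).$$

First fix $q_0>0$ so small that $|k_0|\le\delta$. Then fix $J$ so large that the term with $A_1$ is at most $\delta$. By (5.2), the ribbons are prepared for small $b$.

In the sum of the gains (5.4), the terms with $A_0$ cancel. What remains is $-4\partial_sA_1/F=\mu$.

Choose $W$ successively on each ribbon so that the mismatch in the preceding layer is as small as we please. The mismatch in the last layer is then the sum of these errors, up to sign. Finally let $b\to0$. The traction on $D_1$ changes smoothly by $O(b)$ and keeps zero resultant. ∎

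## 6 Construction of a Smooth Design

The bodies and bundles are now fixed. It remains to replace the bundles by elastic bars without raising the stress.

### 6.1 An Equal-Strength Junction

For $|\theta|\le\theta_0$ let $\lambda=(1-\theta^2)/2$ and $\xi=x-\theta y$. Let $Y_\theta$ be the complement of the closure of the finger

$$|\xi|<\frac\lambda2,\qquad y>-\frac1{2\pi}\log\Big(2\cos\frac{\pi\xi}\lambda\Big)+\frac{\theta\xi}{2\lambda},$$

and of its integer translates in $\xi$. The strips between the fingers are called *teeth*.

Evaluating on $|\zeta|=1$ shows that

$$z=\frac12+\frac i{2\pi}\log\zeta-\frac{\theta+i}{2\pi}\log(1-\zeta)$$

maps the universal cover of the punctured unit disc conformally onto $Y_\theta$. Along the boundary,

$$\frac{d\bar z}{dz}=S(\zeta):=\frac{\theta-i\zeta}{i+\theta\zeta}.$$

Define $U_\theta$ by $\Delta U_\theta=2$ and $\partial_z^2U_\theta=-S/2$. Its gradient is constant along each finger. Its Hessian has eigenvalues $1\pm|S|$, and $|S|\le1$ in the disc. Hence

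$$\|D^2U_\theta\|=2\quad\text{throughout }Y_\theta.\tag{6.1}$$

As $y\to-\infty$, the stress tends exponentially to $\begin{pmatrix}1&\theta\\ \theta&1\end{pmatrix}$. In the teeth it tends exponentially to a uniform axial tension $2$. Integrating across a tooth shows that, after adding an affine function, $U_\theta$ has the Cauchy data of $j\xi-j^2/2$ on finger $j$. These are the tangent planes of $\xi^2/2$.

We also need the periodic biharmonic function $\widetilde U_\theta$ with zero Cauchy data that decays in the teeth and for which $\widetilde U_\theta-y^2/2$ is asymptotically affine in $y$ as $y\to-\infty$. It is obtained from a cutoff of $y^2/2$ by the Lax–Milgram lemma in one period. Poincaré's inequality in the teeth and Fourier expansion below them give exponential convergence at both ends. This function depends smoothly on $\theta$, and its Hessian is bounded in terms of $\theta_0$.

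### 6.2 Teeth and Bars

Let $1/h$ be a large integer, and relabel each bundle by $s\in[0,1]$. Parametrize each boundary curve of a body, other than $\partial\Omega$, as $X(s)$ with integer period. Where a bundle is attached, let the parameter agree with its label up to sign and an integer shift. Extend $\theta$ smoothly to the free parts.

With $N$ now the outer normal, we use the coordinates $X(s)+y|X'(s)|(\theta T+N)$. Near the curve, the design consists of the points with $(s/h,y/h)\in Y_{\theta(s)}$, where $Y_\theta$ is read in the coordinates $(\xi,y)$.

**The teeth.** Let $\varphi^-$ be the Airy function of the body and $\varphi^+$ the one outside, both extended smoothly. Let $\ell_j$ be the tangent plane of $\varphi^+$ along the line $s=jh$.

Take $\zeta=0$ on $(-\infty,-2]$ and $\zeta=1$ on $[-1,\infty)$. Take $\chi$ supported in $(-\frac12,\frac12)$ and equal to one near $[-\frac14,\frac14]$. The function

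$$\varphi^0=\big(1-\zeta(y/h)\big)\varphi^-+\zeta(y/h)\Big(\varphi^++\sum_j\chi(s/h-j)(\ell_j-\varphi^+)\Big)$$

equals $\ell_j$ on finger $j$.

Freeze the coefficients at $s$, replacing $\varphi^\pm$ by their quadratic Taylor polynomials. The frozen problem has the exact solution

$$mU_\theta+(\sigma_{TT}-m)\widetilde U_\theta,\tag{6.2}$$

suitably rescaled. Write its difference from the frozen $\varphi^0$ as $h^2C(s;s/h,y/h)$. The function $C$ is smooth in $s$ and periodic in its second argument, with zero Cauchy data on the fingers. It is bounded in the teeth and approaches $\alpha(s)+\beta(s)y/h$ exponentially in the body.

We add $h^2C$ to $\varphi^0$, with two changes. In its part $(1-\zeta)(h^2\alpha+h\beta y)$, we replace $h^2\alpha+h\beta y$ by the elastic Airy function of the body with the same Cauchy data. For $D_0$, this function has affine Cauchy data on $\partial\Omega$. It is $O(h)$ in $C^\infty$. We also cut off the exponentially decaying remainder at depth $h^{3/4}$.

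Call the result $\varphi^h$. On each cell of size $h$, it differs from (6.2) by $O(h+|y|)$ in the rescaled $C^4$ norm. Consequently,

$$h^2|\Delta^2\varphi^h|\le Ch^{3/4}\quad(-2h\le y\le2h^{3/4}),\qquad h^2|\Delta^2\varphi^h|\le Che^{-c|y|/h}\quad(y<-2h).\tag{6.3}$$

By (4.1) and (6.1), $\|D^2\varphi^h\|\le Q+O(\delta)+o(1)$.

Teeth on free parts of the boundary are rounded off at height $2h^{3/4}$. The stress there is $O(h^k)$ for every $k$, and we cut it off.

**The bars.** The region of a bundle between the lines $s=jh$ and $s=(j+1)h$ is called a *lane*. We join the two teeth in each lane by a bar. Choose Cartesian coordinates with $\ell_{j+1}-\ell_j=F_jy$. Thus the $x$-axis is the line of action of the force $F_j\ne0$ carried by the lane.

For a bar with center $c(x)$ and width $W(x)$, let $\varphi^h$ be the cubic polynomial in $y$ that has the Cauchy data of $\ell_j$ and $\ell_{j+1}$ on its two edges. Then

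$$\varphi^h_{yy}=\frac{F_j}W-\frac{12F_jc\,(y-c)}{W^3}.\tag{6.4}$$

At heights between $h^{3/4}$ and $2h^{3/4}$ we blend this function with the one in the tooth. This preserves (6.3).

Let $\vartheta_j$ be the ratio of the mean to the maximum of $|F|$ in the lane. The line of action passes through the barycenter of a density of one sign. Its distance from each side is therefore at least $(1-o(1))\vartheta_j/2$ times the lane width.

At each end of the bar we make two transitions of length $h^{1/2}$, interpolating the edges with a fixed smooth cutoff.

1. The first leads from the tooth to a strip centered on the line of action, with $\vartheta_j$ times the width of the tooth.
2. The second leads to the centered strip of width $W_j=|F_j|/Q$.

Both strips fit into the lane with a relative margin, because $(1+\theta_0^2)/2<1$.

In the first transition $|c|\le CW$, so (6.4) is at most $C\max|m|$ over the lane. This is $o(1)$ if $\max|m|\le h^{1/2}$. Otherwise $\vartheta_j=1+o(1)$ and $c=o(h)$, and (6.4) equals $2m+o(1)$. In the second transition $c=0$. So the stress is at most $Q+O(\delta)+o(1)$ in both.

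A smooth nonnegative cutoff satisfies $\zeta'^2\le C\zeta$. Hence $W'^2+c'^2\le CW$ in the transitions, while the $k$-th derivatives of $W$ and $c$ are $O(h^{1-k/2})$. Differentiating the cubic shows that its other second derivatives are $o(1)$ and that

$$W^2|\Delta^2\varphi^h|\le C|F_j|.\tag{6.5}$$

In the middle of the bar we introduce three parameters $\mathbf c^j=(c_1,c_2,c_3)$ with $|\mathbf c^j|\le C_1\delta$. Let $\hat x=x/\Lambda\in[0,1]$, and fix a nonzero bump $\beta\ge0$ supported in $(\frac14,\frac34)$. We take

$$c=W_j(c_1+c_2\hat x)\beta(\hat x),\qquad W=\frac{W_j}{1+c_3\beta(\hat x)}.$$

Between the transitions, the stress is at most $Q(1+O(C_1\delta))+o(1)$, and (6.5) holds with an additional factor $W_j$.

This defines a smooth design $\omega$. The function $\varphi^h$ has affine Cauchy data on each hole and the prescribed load on $\partial\Omega$.

### 6.3 The Elastic Solution

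Consider the space of $H^2(\omega)$ functions with zero Cauchy data on the holes and affine Cauchy data on $\partial\Omega$. Let $\psi$ in this space satisfy

$$\int_\omega D^2\psi:D^2v\,d\mathbf x=-\int_\omega v\,\Delta^2\varphi^h\,d\mathbf x$$

for all $v$ in it. Then $\varphi_\omega=\varphi^h+\psi$ is biharmonic. The natural boundary condition says that $\mathcal B_\psi$ vanishes on affine functions, so the displacement remains single-valued along $\partial\Omega$.

**The stress bound.** Let $r$ be a smooth function, equal to $h$ in the bodies and teeth and comparable to the width in the bars. We can choose it with $|\nabla r|+r|D^2r|=o(1)$.

Test with $v=\psi/r^2$. Poincaré's inequality across the bars absorbs the terms with derivatives of $r$. On the right side we use Poincaré's inequality at scale $r$, together with the exponential decay in (6.3). Since $|F_j|\le CW$ and $\sum_j|F_j|\le C$, estimates (6.3) and (6.5) give

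$$\|r^{-1}D^2\psi\|_{L^2}^2\le C\Big(h^{-2}\,h^{3/2}\,h^{3/4}+h^{1/2}\sum_j|F_j|\Big)\to0.$$

By (2.3), $|D^2\psi|+r|D^3\psi|\to0$ uniformly, also in the parameters $\mathbf c^j$. Thus $\|D^2\varphi_\omega\|\le Q+O(\delta)$.

**Single-valuedness.** If all bars are cut, the displacement is single-valued on each remaining piece. Normalize it by the displacement and rotation of the corresponding body at an interior point.

The stresses are bounded and converge in the interior of the bodies. Hence the rotation at the roots of the teeth is $O(\log(1/h))$, and the displacement there converges uniformly to that of the body.

Continue the displacement along a bar from its initial body to its final body. The discrepancy is a rigid motion, and we must make it vanish. Along the center line, (2.2) and (6.4) give

$$\frac{dR}{dx}=\frac{12F_jc}{W^3}+\frac{o(1)}W$$

between the transitions. In the transitions and teeth, $|dR/dx|\le C/W$.

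At each cross-section, take the rigid motion that agrees with $f$ and $R$ at the center. Its component along the line of action is $\operatorname{Re}f+cR$. The derivative of this component is $\Delta\varphi_\omega+c\,dR/dx$, which is bounded. Between the transitions it equals

$$\frac{F_j}W+\frac{12F_jc^2}{W^3}+o(1).$$

Multiply the rotational, lateral and axial discrepancies by $W_j/(Q\Lambda)$, $W_j/(Q\Lambda^2)$ and $1/(Q\Lambda)$, respectively. The teeth and transitions contribute $o(1)$. By Lemma 5.1, the resulting vector is

$$\operatorname{sign}(F_j)\Big(12\!\int_0^1(c_1+c_2\hat x)\beta,\ \ 12\!\int_0^1(1-\hat x)(c_1+c_2\hat x)\beta,\ \ c_3\!\int_0^1\beta\Big)+O(\delta+|\mathbf c^j|^2)+o(1).$$

The leading term is a fixed invertible linear map of $\mathbf c^j$, and the constant in the error term is independent of $C_1$. The vector depends continuously on the parameters of all bars.

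Choose $C_1$ large in terms of this linear map and that constant, then $\delta$ small, and finally $h$ small. Subtracting from each $\mathbf c^j$ the preimage of its discrepancy vector maps the product of the balls $|\mathbf c^j|\le C_1\delta$ into itself. Brouwer's theorem gives parameters for which all discrepancies vanish.

The displacement is then single-valued in $\omega$. So $\varphi_\omega$ is the elastic Airy function of $\omega$, and Proposition 3.1 is proved. ∎

## 7 Conclusions

For plane criteria of Tresca type, the correct density-dependent stress constraint outside solid regions is $|\lambda_1|+|\lambda_2|\le\rho$. It is convex and linear in the density, like the constraints in [9]. For the criterion $\mathcal N$, under (A1) and (A2), the optimal weight is the value of a convex program.

The approximating designs have many scales, and we obtain no bound on their perimeter or displacement. The results therefore do not cover the displacement bounds and clamped supports of [9]. The exact weight for $K\ne\mathcal N$ under a prescribed load with a normal component also remains open, as do the von Mises ellipse, several load cases, and three dimensions.

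## References

[1] S. Agmon, A. Douglis, L. Nirenberg, *Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I*, Comm. Pure Appl. Math. **12** (1959), 623–727.

[2] B. Alali, R. Lipton, *Optimal lower bounds on local stress inside random media*, SIAM J. Appl. Math. **70** (2009), 1260–1282.

[3] A. B. Aleksandrov, J. M. Anderson, A. Nicolau, *Inner functions, Bloch spaces and symmetric measures*, Proc. London Math. Soc. **79** (1999), 318–352.

[4] G. Allaire, R. V. Kohn, *Optimal design for minimum weight and compliance in plane stress using extremal microstructures*, Eur. J. Mech. A/Solids **12** (1993), 839–878.

[5] D. Andreakis, F. Iurlano, F. Rindler, *Shape optimization of light structures with general Hooke's laws*, arXiv:2609.08732.

[6] A. Arroyo-Rabasa, *Optimal fillings and the Γ-limit of light structures*, arXiv:2612.48733.

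[7] J.-F. Babadjian, F. Iurlano, F. Rindler, *Shape optimization of light structures and the vanishing mass conjecture*, Duke Math. J. **172** (2023), 43–103.

[8] N. V. Banichuk, *Optimality conditions in the problem of seeking the hole shapes in elastic bodies*, J. Appl. Math. Mech. **41** (1977).

[9] M. Burger, R. Stainko, *Phase-field relaxation of topology optimization with local stress constraints*, SIAM J. Control Optim. **45** (2006), 1447–1466.

[10] G. P. Cherepanov, *Inverse problems of the plane theory of elasticity*, J. Appl. Math. Mech. **38** (1974).

[11] P. Duysinx, M. P. Bendsøe, *Topology optimization of continuum structures with local stress constraints*, Int. J. Numer. Methods Eng. **43** (1998), 1453–1478.

[12] F. Gazzola, H.-C. Grunau, G. Sweers, *Polyharmonic Boundary Value Problems* (Springer, Berlin, 2010).

[13] Y. Grabovsky, R. V. Kohn, *Microstructures minimizing the energy of a two phase elastic composite in two space dimensions II: the Vigdergauz microstructure*, J. Mech. Phys. Solids **43** (1995), 949–972.

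[14] R. Lipton, *Stress constrained G closure and relaxation of structural design problems*, Quart. Appl. Math. **62** (2004), 295–321.

[15] A. G. M. Michell, *The limits of economy of material in frame-structures*, Phil. Mag. **8** (1904), 589–597.

[16] G. W. Milton, A. V. Cherkaev, *Which elasticity tensors are realizable?*, J. Eng. Mater. Technol. **117** (1995), 483–493.

[17] S. Müller, V. Šverák, *Convex integration for Lipschitz mappings and counterexamples to regularity*, Ann. of Math. **157** (2003), 715–742.

[18] H. Olbermann, *Michell trusses in two dimensions as a Γ-limit of optimal design problems in linear elasticity*, Calc. Var. Partial Differential Equations **56** (2017).

[19] G. Strang, R. V. Kohn, *Hencky–Prandtl nets and constrained Michell trusses*, Comput. Methods Appl. Mech. Eng. **36** (1983), 207–222.

[20] G. I. Taylor, P. G. Saffman, *A note on the motion of bubbles in a Hele-Shaw cell and porous medium*, Quart. J. Mech. Appl. Math. **12** (1959), 265–279.
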